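\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\sG}{\mathsf{G}}

\title{On the identification and estimation of self-exciting jump-diffusions\\ from low-frequency observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a one-dimensional diffusion with jumps driven by a Hawkes process whose kernels are exponential with a common decay rate. Only the diffusion is observed, with an arbitrary fixed sampling step. The jump times, their number and their intensity are hidden. Besides regularity and stationarity, we assume that every event is exciting and that the jumps point inward at one prescribed end of the real line. We prove that the law of the observations determines the drift, the volatility and the jump function, whatever the dimension of the Hawkes process. In dimension one it determines the Hawkes parameters too.

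We then suppose that the Hawkes process is univariate, that the jump map is increasing and that the coefficients are known outside a compact interval. On H\"older classes of smoothness $s\ge2$, a minimum distance estimator attains the rate $n^{-s/(2s+3)}$ for the jump function and the volatility, and $n^{-(s-1)/(2s+3)}$ for the drift. These are the rates known for diffusions without jumps. We show that they are minimax when $s\ge5$ and the class is centred at an Ornstein--Uhlenbeck process with constant jumps.

\medskip\noindent
Jump diffusion, Hawkes process, Low-frequency data, Identifiability, Minimax rates\\
AMS: 62G05, 62M05, 60G55
\end{abstract}

\section{Introduction}

This work is concerned with the process
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t-})\sum_{j=1}^M dN^{(j)}_t
\end{equation}
studied in \cite{DLL}, where $N$ is an $M$-dimensional Hawkes process and $W$ is an independent Brownian motion. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ for a fixed $\Delta>0$, and nothing else. We ask whether these data determine the model, and how accurately it can be estimated.

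\subsection{Motivation and state of the art}

Equation \eqref{eq:model} describes a membrane potential receiving spikes from other neurons, or a financial quantity subject to clustered shocks. In both cases $X$ is much easier to record than $N$.

Dion and Lemler \cite{DL} estimate $b$ when $\Delta\to0$. In the same regime, Amorino, Dion-Blanc, Gloter and Lemler \cite{ADGL} estimate $\sigma^2$ and $\sigma^2+a^2f$, where $f$ is the conditional mean of the intensity given $X$. Their strategy for reaching $a$ uses the jump times, and they leave open the recovery of $a$ without them. Their later work \cite{ADGL2} treats the invariant density under continuous observation.

At high frequency a jump shows up as an abnormally large increment. For fixed $\Delta$ this is no longer so, since an increment may contain any number of jumps. Without jumps, Gobet, Hoffmann and Rei\ss{} \cite{GHR} found the minimax rates $n^{-s/(2s+3)}$ for $\sigma^2$ and $n^{-(s-1)/(2s+3)}$ for $b$; see \cite{Chorowski,Nickl} for later developments. These works rely on the observations being a reversible Markov chain. For Markov jump-diffusions, \cite{KSJ} proves posterior consistency under an identifiability assumption. Hawkes processes have been estimated from bin counts \cite{CL}, but the counts are not available here.

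In \eqref{eq:model} the hidden intensity destroys the Markov property of the observations, and the jumps destroy reversibility. To our knowledge, even identifiability was unknown for fixed $\Delta$.

\subsection{Main contribution}

Theorem \ref{th:id} shows that, for every $\Delta>0$ and every $M$, the law of the observations determines $b$, $\sigma^2$ and $a$. No coefficient is supposed known anywhere. The main restriction added to the setting of \cite{ADGL} is $\liminf_{x\to-\infty}a(x)>0$.

The proof turns self-excitation into a tool. A very deep fall of $X$ certifies that no jump has occurred during the fall. The probability of such a silence is a Laplace transform of the hidden intensity, so falls of different durations give access to that intensity. A low intensity in turn proves that there has been no recent jump, which isolates the diffusion. A slightly higher intensity allows exactly one jump, which isolates $a$.

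The argument uses extremely rare events and analytic continuation, so one might expect only logarithmic rates. Theorems \ref{th:stab} and \ref{th:upper} show that polynomial rates hold. If $M=1$, $x+a(x)$ is increasing and the coefficients are known outside a compact interval, then $\sigma^2$ and $b$ are estimated at the rates of \cite{GHR} over the H\"older classes of Section \ref{sec:est}, and $a$ is estimated as fast as $\sigma^2$. Theorem \ref{th:lower} gives matching lower bounds for $s\ge5$ around an Ornstein--Uhlenbeck process with constant jumps.

Three general ideas are borrowed. Identification through extreme values goes back to \cite{Chamberlain}. Serial dependence is known to help in identifying hidden Markov models \cite{GCR,HS}. Deducing stability from ellipticity and injectivity by compactness is classical in inverse problems, see for instance \cite{SU}.

\subsection{Plan of the paper}

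Section \ref{sec:frame} contains the assumptions. Identification is treated in Section \ref{sec:id} and estimation in Section \ref{sec:est}. Section \ref{sec:disc} discusses what remains open. The main proofs are in Section \ref{sec:proofs}, and two technical lemmas are proved in Appendix \ref{sec:app}.

\section{Framework and Assumptions}\label{sec:frame}

\subsection{The Hawkes process}

The component $N^{(i)}$ has intensity
$$\lambda^{(i)}_t=\zeta_i+\sum_{j=1}^M\int_{(-\infty,t)}c_{ij}e^{-\alpha(t-u)}dN^{(j)}_u .$$

\begin{ass}[Kernels]\label{ass:N}
We have $\alpha>0$, $\zeta_i>0$ and $c_{ij}\ge0$. The matrix $(c_{ij}/\alpha)$ has spectral radius less than one and no zero column.
\end{ass}

Put $\zeta=\sum_i\zeta_i$, $m_j=\sum_ic_{ij}/\alpha$, $m=\min_jm_j>0$, $\rho=e^{-\alpha\Delta}$ and
$$U_t=\sum_j m_j\int_{(-\infty,t]}e^{-\alpha(t-u)}dN^{(j)}_u .$$
The total intensity is $\zeta+\alpha U_{t-}$. Let $(\mathcal F_t)$ be the filtration of $(X,N)$, and let $S_t$ be the event that $N$ has no point in $(0,t]$. We shall often use that
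\begin{equation}\label{eq:silence}
\P(S_t\mid\mathcal F_0)=\exp\big(-\zeta t-(1-e^{-\alpha t})U_0\big),\qquad \{U_t<me^{-\alpha t}\}\subset S_t .
\end{equation}

\subsection{Model Assumptions}

\begin{ass}[Coefficients]\label{ass:X}\leavevmode
\begin{enumerate}
\item The functions $b$, $\sigma$, $\sigma'$, $b/\sigma$ and $a$ are globally Lipschitz, $\sigma>0$, and $a$, $\sigma$, $1/\sigma$ are bounded.
\item For some $d>0$, $xb(x)\le-dx^2$ when $|x|$ is large.
\item $\liminf_{x\to-\infty}a(x)>0$.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:stat}
The Markov process $(X_t,\lambda_t)_{t\in\R}$ is stationary.
\end{ass}

A stationary version exists by the Lyapunov argument of \cite{DLL}. Away from $-\infty$ the function $a$ may vanish or change sign. Replacing $X$ by $-X$, one may assume $\limsup_{x\to+\infty}a(x)<0$ instead of item 3. The test models (a) and (b) of \cite{ADGL} satisfy Assumption \ref{ass:X}.

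Write $\phi(x)=x+a(x)$ and $Jg=g\circ\phi$. Since $a$ is bounded, there is $a_0>0$ such that, for every sufficiently negative $x_1$,
\begin{equation}\label{eq:phi}
\phi(z)\ge\min(z+a_0,x_1),\qquad z\in\R .
\end{equation}

\subsection{The jump-free diffusion}

Let $\xi_{r,t}(x)$, $P_t$, $p_t$ and $L$ be the flow, semigroup, transition density and generator of \eqref{eq:model} with $a=0$. The change of variable $\int_0^x1/\sigma$ gives an equation with additive noise and a Lipschitz drift $\beta$. The following facts are then standard.
\begin{itemize}
\item[(D1)] On bounded time intervals, the slopes of $x\mapsto\xi_{r,t}(x)$ lie in a deterministic interval $[1/C,C]$, and $\xi_{r,t}(x)$ is a Lipschitz function of $W$ for the uniform norm. This is Gronwall's lemma.
\item[(D2)] The density $p_t$ is positive and continuous. The generator is self-adjoint in $L^2(\mu)$, where $\mu$ is the invariant density. Its spectrum is discrete, because $\beta^2+\beta'\to\infty$ at infinity.
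\item[(D3)] $P_\Delta C_c(\R)$ is dense in $C^1(I)$ for every compact interval $I$, and so is the span of the eigenfunctions. Indeed both are dense in the domain of $L$, whose graph norm controls the $C^1(I)$ norm.
\end{itemize}
Given the set $\omega$ of jump times in $(0,t]$, with successive gaps $\tau_0,\dots,\tau_{|\omega|}$ summing to $t$, the transition kernel of $X$ is
$$K_\omega=P_{\tau_0}JP_{\tau_1}\cdots JP_{\tau_{|\omega|}} .$$
We denote its density by $k_\omega$. Considering a long silence before time $0$, we see that the law of $X_0$ is equivalent to Lebesgue measure and that
\begin{equation}\label{eq:pos}
\P(U_0<\eta\mid X_0)>0\quad\text{a.s., for every }\eta>0 .
\end{equation}

\section{Identification of the coefficients}\label{sec:id}

Fix $t>0$ and $x_1$ as in \eqref{eq:phi}, and set
$$H_y(x)=\P(\xi_{0,t}(x)\le y),\qquad G_y=\sup_{r\le t}\P(\xi_{0,r}(x_1)\le y).$$
The first lemma says that jumps make a deep fall much less likely.

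\begin{lemma}\label{lem:fall}
Suppose that Assumption \ref{ass:X} holds and let $B\subset(-\infty,x_1)$ be compact. There is a function $\varepsilon(y)$, tending to $0$ as $y\to-\infty$, such that for $x\in B$ and every nonempty finite $\omega\subset(0,t]$,
$$G_y\le\varepsilon(y)H_y(x),\qquad K_\omega(x,(-\infty,y])\le(1+|\omega|)\varepsilon(y)H_y(x).$$
Moreover $K_\omega(z,(-\infty,y])\le(1+|\omega|)G_y$ for all $z\ge x_1$, all $\omega$ and all horizons not exceeding $t$.
\end{lemma}

Since $\E[|\omega|\mid\mathcal F_0]\le C(1+U_0)$, the lemma and \eqref{eq:silence} give, on $\{X_0\in B\}$,
\begin{equation}\label{eq:limit}
\left|\frac{\P(X_t\le y\mid\mathcal F_0)}{H_y(X_0)}-e^{-\zeta t-(1-e^{-\alpha t})U_0}\right|\le C\varepsilon(y)(1+U_0).
\end{equation}
This is the starting point of our first main result.

\begin{theorem}\label{th:id}
Let $\Delta>0$. Suppose that two models satisfying Assumptions \ref{ass:N}--\ref{ass:stat}, possibly with different $M$, give the same law to $(X_{k\Delta})_{k\ge0}$. Then they have the same $b$, $\sigma^2$ and $a$ on $\R$, and the same $\alpha$, $\zeta$ and $m$. In particular, if $M=1$ in both, the two models coincide.
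\end{theorem}

\section{Estimation procedure}\label{sec:est}

In this section $M=1$, and we write $\vartheta=(\zeta,m,\alpha)$. We put the generator in divergence form,
$$Lg=(Dg')'+\kappa g',\qquad D=\sigma^2/2,\qquad\kappa=b-D' .$$
Fix $C^\infty$ reference coefficients $(D^0,\kappa^0,a^0)$ satisfying Assumption \ref{ass:X}, a compact interval $A$ of positive length, a smoothness $s\ge2$ and a radius $R$. We suppose that $\inf D^0>1/R$ and $\inf(\phi^0)'>1/R$.

\begin{ass}[The class $\Theta$]\label{ass:class}
The parameter $\theta=(D,\kappa,a,\vartheta)$ belongs to the set $\Theta$ defined as follows.
\begin{enumerate}
\item The functions $D-D^0$, $\kappa-\kappa^0$ and $a-a^0$ vanish outside $A$ and have H\"older norm of order $s$ at most $R$.
\item $D\ge1/R$ and $1+a'\ge1/R$.
\item $\vartheta$ lies in a fixed compact box of $(0,\infty)\times(0,1)\times(0,\infty)$.
\end{enumerate}
\end{ass}

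For integer $s$, the derivative of order $s-1$ is required to be Lipschitz. Thus $\sigma^2$, $a$ and $b-(\sigma^2)'/2$ have smoothness $s$, and $b$ has smoothness $s-1$. Let $\|\tilde\theta-\theta\|$ be the sum of $|\tilde\vartheta-\vartheta|$ and of the three $L^2$ distances. The set $\Theta$ is compact for this metric.

\subsection{A stability inequality}

Let $\mathcal D\subset C_c^\infty(\R)$ be a countable set such that every function in $C_c(\R)$ is a uniform limit of elements of $\mathcal D$ supported arbitrarily close to its support. Enumerate as $F_1,F_2,\dots$ the finite products $\prod_if_i(X_{i\Delta})$ with $f_i\in\mathcal D$ and $i\in\mathbb Z\setminus\{0\}$.

Let $\K\in C^1_c(\R)$ have integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$, and put $\K_h=h^{-1}\K(\cdot/h)$. With $I_0$ the smallest interval containing $A\cup\phi^0(A)$, define
$$T_l(\theta)=\E_\theta\big[F_l\,\big(1,\ \K_h'(\cdot-X_0)\big)\big]\in\R\times L^2(I_0).$$

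\begin{theorem}\label{th:stab}
Suppose that $M=1$ and that Assumptions \ref{ass:stat} and \ref{ass:class} hold. For every $\Delta>0$ there exist $l_0$, $h_0>0$ and $C$ such that, for all $h\le h_0$ and $\theta,\tilde\theta\in\Theta$,
$$\|\tilde\theta-\theta\|^2\le C\Big(\sum_{l\le l_0}\|T_l(\tilde\theta)-T_l(\theta)\|^2+h^{2s}\Big).$$
\end{theorem}

\subsection{The estimator and its rates of convergence}

Take $h=n^{-1/(2s+3)}$. Let $\widehat T_l$ be the empirical version of $T_l$, averaged over all time shifts that fit in the sample. Choose measurably
$$\widehat\theta\in\arg\min_{\theta\in\Theta}\sum_{l\le l_0}\|\widehat T_l-T_l(\theta)\|^2,$$
and set $\widehat\sigma^2=2\widehat D$ and $\widehat b=\widehat\kappa+\widehat D'$.

\begin{theorem}\label{th:upper}
Under the assumptions of Theorem \ref{th:stab}, for every $\Delta>0$ there is $C$ such that, for $n$ large and all $\theta\in\Theta$,
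$$\E_\theta\big[\|\widehat a-a\|_2^2+\|\widehat\sigma^2-\sigma^2\|_2^2+|\widehat\vartheta-\vartheta|^2\big]\le Cn^{-\frac{2s}{2s+3}},\qquad
\E_\theta\|\widehat b-b\|_2^2\le Cn^{-\frac{2(s-1)}{2s+3}} .$$
\end{theorem}

\begin{theorem}\label{th:lower}
Suppose in addition that $s\ge5$, that $D^0$ and $a^0$ are positive constants and that $\kappa^0(x)=-dx$. There is $c>0$ such that, for $n$ large, all estimators based on $X_0,\dots,X_{n\Delta}$ satisfy
$$\sup_\Theta\E_\theta\|\widehat a-a\|_2^2\ge cn^{-\frac{2s}{2s+3}},\quad
\sup_\Theta\E_\theta\|\widehat\sigma^2-\sigma^2\|_2^2\ge cn^{-\frac{2s}{2s+3}},\quad
\sup_\Theta\E_\theta\|\widehat b-b\|_2^2\ge cn^{-\frac{2(s-1)}{2s+3}} .$$
This remains true when $\vartheta$ is known.
\end{theorem}

\section{Discussion}\label{sec:disc}

Under our assumptions, the jump function can be recovered without the jump times, as asked in \cite{ADGL}, and without high-frequency data.

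Our proofs do not cover Poisson jumps, non-exponential kernels, or jumps that point inward at neither end. The number $l_0$ and the constants come from a compactness argument and are not explicit. The estimator depends on $\Theta$, and we make no claim about its computational cost. We do not know whether $\vartheta$ can be estimated at the rate $n^{-1/2}$, nor whether the rates persist when the coefficients are unknown outside $A$.

\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ may change from line to line.

\subsection{Proof of the identification results}

\subsubsection{Proof of Lemma \ref{lem:fall}}

Let $\Phi$ be the standard normal distribution function. Borell's inequality \cite{Borell} states that enlarging a set of Wiener measure $\Phi(q)$ by the Cameron--Martin ball of radius $r$ gives a set of measure at least $\Phi(q+r)$. With (D1), it yields $\Phi^{-1}(H_{y-\delta}(x))\le\Phi^{-1}(H_y(x))-\delta/C$. Since $\sup_BH_y\to0$, we obtain, for each $\delta>0$,
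\begin{equation}\label{eq:rapid}
\sup_{x\in B}H_{y-\delta}(x)/H_y(x)\to0\qquad(y\to-\infty).
\end{equation}

Pick $x_2\in(\max B,x_1)$. The event $\{\xi_{0,t-r}(x)\le x_2\}$ has probability at least $c$, uniformly in $r\le t$ and $x\in B$. On this event, (D1) gives $\xi_{0,t}(x)\le\xi_{t-r,t}(x_1)-\delta$ for a fixed $\delta>0$. By independence, $cG_y\le H_{y-\delta}(x)$. This proves the first bound.

Now drive $X$ and the flow by the same $W$. By \eqref{eq:phi}, (D1) and induction on the jumps, when $\omega\neq\emptyset$ we have
$$X_t\ge\min\Big(\xi_{0,t}(X_0)+a_0/C,\ \min_{r\in\omega}\xi_{r,t}(x_1)\Big).$$
A union bound and \eqref{eq:rapid} give the second claim. The third follows in the same way, since $\xi_{0,t}(z)\ge\xi_{0,t}(x_1)$. \qed

\subsubsection{Proof of Theorem \ref{th:id}}

Mark the second model with a tilde and choose $x_1$ valid for both. Let $\bX=(X_{k\Delta})_{k\le0}$. Let $\nu$ and $\nu_0$ be the conditional laws of $U_0$ given $\bX$ and given $X_0$, with Laplace transforms $\cL$ and $\cL_0$. We regard them as functions of $\bX$, which has the same law in both models.

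The ratio $\mathcal Q=\cL/\cL_0$ is analytic on $(0,\infty)$. By \eqref{eq:limit}, a.s.\ on $\{X_0<x_1\}$,
\begin{equation}\label{eq:ratio}
\mathcal Q(1-\rho^k)=\lim_{y\to-\infty}\frac{\P(X_{k\Delta}\le y\mid\bX)}{\P(X_{k\Delta}\le y\mid X_0)}=\tilde{\mathcal Q}(1-\tilde\rho^k),\qquad k\ge1 .
\end{equation}

\paragraph{Step 1: the decay rate.}
Suppose that $\rho>\tilde\rho$. Expanding \eqref{eq:ratio} as $k\to\infty$ gives $\mathcal Q'(1)=0$ on $\{X_0<x_1\}$. Put $r(X_0)=-\cL_0'(1)/\cL_0(1)>0$. Then $\E[(U_0-r(X_0))e^{-U_0}\mid\bX]=0$ on that event. By stationarity, for $t=l\Delta$ and bounded $g\ge0$ vanishing on $[x_1,\infty)$,
\begin{equation}\label{eq:star}
\E[U_te^{-U_t}g(X_t)\mid X_0]=\E[r(X_t)e^{-U_t}g(X_t)\mid X_0].
\end{equation}
On the other hand, \eqref{eq:silence} gives
\begin{align*}
\E[e^{-U_t}g(X_t);S_t\mid X_0]&=e^{-\zeta t}\cL_0(1)P_tg(X_0)=:E_t(g),\\
\E[U_te^{-U_t}g(X_t);S_t\mid X_0]&=\rho^l\,r(X_0)E_t(g).
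\end{align*}

Take first $l=1$. Outside $S_\Delta$ we have $U_\Delta\ge\rho m$. So the left side of \eqref{eq:star} is at least $\rho\,(r(X_0)\wedge m)\,\E[e^{-U_\Delta}g(X_\Delta)\mid X_0]$. Fixing a typical value of $X_0$ and varying $g$, we find $r_0>0$ such that $r\ge r_0$ a.e.\ on $(-\infty,x_1)$.

Next take any $l$, $X_0<x_1$ and $g=\one_{(-\infty,y]}$ with $y\to-\infty$. By Lemma \ref{lem:fall}, the left side of \eqref{eq:star} is $(\rho^lr(X_0)+o(1))E_t(g)$. The right side is at least $r_0E_t(g)$. Hence $\rho^lr(X_0)\ge r_0$ for all $l$, which is absurd.

By symmetry $\rho=\tilde\rho$. The points $1-\rho^k$ accumulate at $1$, so $\mathcal Q=\tilde{\mathcal Q}$ on $(0,\infty)$.

\paragraph{Step 2: the drift and the volatility.}
We now have $\nu*\tilde\nu_0=\tilde\nu*\nu_0$ on $\{X_0<x_1\}$. Evaluate both measures on $[0,\eta)$ with $\eta=\rho^3(m\wedge\tilde m)$, and integrate against a function of $(X_{-3\Delta},X_{-2\Delta},X_{-\Delta},X_0)$.

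On the left this amounts to weighting $\P$ by $\tilde\nu_0([0,\eta-U_0))$. This weight is a function of $(X_0,U_0)$. By \eqref{eq:silence} it vanishes unless there is no jump in $(-3\Delta,0]$. The same holds on the right. Writing $p=p_\Delta$, we get for a.e.\ $(x,y,z,v)$ with $v<x_1$,
$$\gamma(x,v)\,p(x,y)p(y,z)p(z,v)=\tilde\gamma(x,v)\,\tilde p(x,y)\tilde p(y,z)\tilde p(z,v),$$
where $\gamma,\tilde\gamma>0$ by \eqref{eq:pos}.

Fix a typical $(x,v)$ and let $q=\tilde p/p$. By continuity, $q(x,y)q(y,z)q(z,v)$ is constant in $(y,z)$. Thus $q(y,z)=\varphi(y)\psi(z)$, and substituting back shows that $\varphi\psi$ is a constant $c_0$. Exchanging the two models if necessary, we may assume $c_0\ge1$. Since $\tilde p$ is a transition density,
$$P_\Delta\psi=\psi/c_0\le\psi .$$
A positive superharmonic function of an irreducible recurrent chain is constant. Hence $\tilde p=p$. The two diffusions then share $\mu$, and $L=\Delta^{-1}\log P_\Delta=\tilde L$ by (D2). So $b=\tilde b$ and $\sigma^2=\tilde\sigma^2$.

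\paragraph{Step 3: access to the intensity.}
The function $H_y$ is now the same in both models. By \eqref{eq:limit}, so is $e^{-\zeta k\Delta}\cL(1-\rho^k)$. Therefore $\zeta=\tilde\zeta$, and $(\bX,U_0)$ has the same law in both models on $\{X_0<x_1\}$.

If $\Psi(\cdot,u)=0$ for $u\ge m$, then \eqref{eq:silence} gives
\begin{equation}\label{eq:transfer}
\E[\Psi(\bX,U_\Delta/\rho)\,g(X_\Delta)]=\E\big[\Psi(\bX,U_0)\,e^{-\zeta\Delta-(1-\rho)U_0}P_\Delta g(X_0)\big].
\end{equation}
Choose a nonzero $g\ge0$ supported in $(-\infty,x_1)$, so that $P_\Delta g>0$ everywhere. It follows that the two laws of $(\bX,U_0)$ also agree on $\{U_0<m\wedge\tilde m\}$, with no restriction on $X_0$.

\paragraph{Step 4: the jump function.}
Assume $m\le\tilde m$ and let $\eta\downarrow\rho m$. On the event $\{U_\Delta<\eta\}\setminus S_\Delta$ there is exactly one jump in $(0,\Delta]$, at a time $\tau\le\alpha^{-1}\log(\eta/(\rho m))$. Also $U_0<\eta/\rho-m$ on this event, so there is no jump in $(-\Delta,0]$. By \eqref{eq:pos}, the event has a positive conditional probability $w_\eta$ given $X_{-\Delta}=x$.

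Take $f,g$ in a countable dense subset of $C_c(\R)$, take $\eta$ along a sequence, and fix a typical $x$. Since $P_\tau JP_{\Delta-\tau}g\to JP_\Delta g$ boundedly as $\tau\to0$,
$$\E\big[f(X_0)\big(g(X_\Delta)-P_\Delta g(X_0)\big);U_\Delta<\eta\ \big|\ X_{-\Delta}=x\big]=w_\eta\big(\Sigma(f,g)+o(1)\big),$$
where $\Sigma(f,g)=P_\Delta\big(f\,(JP_\Delta g-P_\Delta g)\big)(x)$. The form $\Sigma$ is nonzero, by (D3) and because $a\not\equiv0$.

By Step 3, the left side is the same in both models. If $\tilde m>m$, it would vanish in the second model for $\eta$ close to $\rho m$. Hence $\tilde m=m$, and $\Sigma=c_1\tilde\Sigma$ for some $c_1\in(0,\infty)$. By (D3),
$$\delta_{\phi(z)}-\delta_z=c_1(\delta_{\tilde\phi(z)}-\delta_z)\qquad\text{for every }z,$$
which forces $\phi=\tilde\phi$. Finally, $c_{11}=\alpha m$ when $M=1$. \qed

\subsection{Proof of the estimation results}

\subsubsection{Preliminaries}

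From now on $M=1$, and the constants are uniform over $\Theta$. Let $I=I_0+[-1,1]$. Choose $x_1\le\min I-1$ such that \eqref{eq:phi} holds on $\Theta$ with a common $a_0$. If $g$ is supported in $(-\infty,x_1)$, then so are $Lg$ and $g\circ\phi$, and neither depends on $\theta$.

In the cluster representation \cite{HO}, immigrants arrive at rate $\zeta$, and each event has a Poisson$(m)$ number of children, born after independent exponential delays of rate $\alpha$. Let $Z_t$ be the number of children of past events that are still unborn at time $t$. Given $\mathcal F_t$, it is Poisson$(U_t)$. The pair $(X,Z)$ is Markov on $\R\times\mathbb N$, with generator
$$(\cA\psi)_j=L\psi_j-(\zeta+\alpha j)\psi_j+(\cR\psi)_j\circ\phi,\qquad
(\cR\psi)_j=\zeta\,\E\psi_{j+\Pi}+\alpha j\,\E\psi_{j-1+\Pi},$$
where $\Pi$ is Poisson$(m)$. Denote its semigroup by $Q_t$ and its invariant law by $\pi$. We write $\E_j$ for expectation given $Z_0=j$, and set
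$$\Gamma=1+\sum_{i=1}^{|\omega|}(\tau_{i-1}\tau_i)^{-1/2}.$$

\begin{lemma}\label{lem:kernel}
Fix $t>0$ and a compact interval $I'\supset I_0$. Let $[g]_\omega$ be the supremum of $|\E_\theta[g(X_t)\mid X_r=z,\omega]|$ over $0\le r<t$ and $z\in I'+[-1,1]$. For $x\in\R$, $y\in I'$ and $g$ of polynomial growth,
\begin{gather}
|(K_\omega g)'(y)|\le C\Gamma[g]_\omega,\qquad k_\omega(x,y)+|\partial_yk_\omega(x,y)|\le C\Gamma,\label{eq:grad}\\
|\tilde K_\omega g(x)-K_\omega g(x)|\le C\|\tilde\theta-\theta\|\,\Gamma[g]_\omega .\label{eq:lip}
\end{gather}
Moreover, with $\mathcal N=1+|\omega|+Z_t$, for $p\ge0$ and $\Psi$ bounded by a multiple of $\Gamma\mathcal N^p$,
\begin{equation}\label{eq:mom}
\E_j[\Gamma\mathcal N^p]\le C_p(1+j)^{p+3},\qquad|\nabla_\vartheta\E_j\Psi(\omega,Z_t)|\le C\,\E_j[|\Psi|\mathcal N].
\end{equation}
\end{lemma}

Let $V(x,j)=1+|x|+j$. We call a family of operators or functionals $(T_\theta)$ \emph{tame} if for each $p$ there are $C,q$ such that $|\psi|\le V^p$ implies
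$$|T_\theta\psi|\le CV^q\qquad\text{and}\qquad|T_{\tilde\theta}\psi-T_\theta\psi|\le C\|\tilde\theta-\theta\|V^q .$$
Products of tame families are tame. We write $[\cA,f]\psi=\cA(f\psi)-f\cA\psi$.

\begin{lemma}\label{lem:tame}\leavevmode
\begin{enumerate}
\item Uniformly on $\Theta$, $\pi$ has moments of all orders and $(X,Z)$ is exponentially $\beta$-mixing.
\item For $t,t'>0$ and $f\in C_c^\infty(\R)$, the families $Q_t$, $\pi$ and $Q_t[\cA,f]Q_{t'}$ are tame.
\item If $\tilde\vartheta=\vartheta$, then $|\E_{\tilde\theta}\Psi-\E_\theta\Psi|\le C\|\tilde\theta-\theta\|$ for every Borel function $\Psi$ of $(X_{-3\Delta},\dots,X_0,U_0)$ bounded by $1+\sum_{i=0}^3|X_{-i\Delta}|$.
\end{enumerate}
\end{lemma}

Let $\psi$ be $C^2$ and compactly supported in $x$, with derivatives of polynomial growth in $j$. It\^o's formula gives $\pi\cA\psi=0$ and $\partial_tQ_t\psi=Q_t\cA\psi$. Conditioning on the first event gives $\cA Q_t\psi=Q_t\cA\psi$ in the sense of distributions. The right side is continuous, so $Q_t\psi$ is $C^2$ in $x$ and the identity holds pointwise.

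\subsubsection{Proof of Theorem \ref{th:stab}}

In this proof $n$ is only an index. If the theorem fails, there are $h_n\to0$ and $\theta_n,\tilde\theta_n$ such that, with $\epsilon_n=\|\tilde\theta_n-\theta_n\|>0$ and bandwidth $h_n$,
\begin{equation}\label{eq:contra}
h_n^s=o(\epsilon_n),\qquad\|T_l(\tilde\theta_n)-T_l(\theta_n)\|=o(\epsilon_n)\quad\text{for every }l .
\end{equation}
We pass to subsequences freely. Both sequences converge in $\Theta$. By Lemma \ref{lem:tame}, their limits give the same law to the observations. By Theorem \ref{th:id} they have a common limit $\theta$.

For any quantity $\Psi$ depending on the parameter, write
$$\delta_n\Psi=\big(\Psi(\tilde\theta_n)-\Psi(\theta_n)\big)/\epsilon_n .$$
By tameness, the normalized differences of the finite-dimensional laws are bounded in total variation and tight. Hence \eqref{eq:contra} implies
\begin{equation}\label{eq:weak}
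\delta_n\E[F]\to0\quad\text{for every bounded continuous function $F$ of finitely many observations.}
\end{equation}
Steps 1--3 show that $\delta_n\theta$ converges in norm to a vector $\dot\theta$, which must have norm one. Steps 4--6 show that $\dot\theta=0$.

\paragraph{Step 1: a local identity.}
Let $F=f(X_{-\Delta})f_1(X_\Delta)f_2(X_{(k+1)\Delta})$, with $k\ge1$, $f,f_1,f_2\in\mathcal D$, and $f_1,f_2$ supported in $(-\infty,x_1)$. Define a signed measure $v=(v_j)$ and a function $\psi=(\psi_j)$ by
$$v(g)=\pi(fQ_\Delta g),\qquad\psi=Q_\Delta(f_1Q_{k\Delta}f_2).$$
The density of $\E[F;X_0\in dy]$ is $w=\sum_jv_j\psi_j$, and the second component of the corresponding $T_l$ is $\K_h*w'$. By \eqref{eq:grad}, $v_j$ and $\psi_j$ are $C^1$.

Below, ``Lipschitz'' refers to the dependence on $\theta$. Bounds and Lipschitz constants decay faster than any power of $j$ for quantities built from $v$. They grow polynomially in $j$ for quantities built from $\psi$. So all sums over $j$ converge uniformly.

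We have
$$v\cA=-\pi Q_\Delta[\cA,f]Q_\Delta,\qquad
\cA\psi=Q_\Delta[\cA,f_1]Q_{k\Delta}f_2+Q_\Delta(f_1Q_{k\Delta}\cA f_2).$$
By Lemma \ref{lem:tame}, the measures $v_j$, $(v\cR)_j$ and $(v\cA)_j$ are Lipschitz in total variation. The functions $\psi_j$ and $(\cA\psi)_j$ are Lipschitz in the uniform norm on compact sets. Let $\Lambda_j$ be the distribution function of $(v\cR)_j$, and put
$$B_j=Dv_j'-\kappa v_j+\Lambda_j\circ\phi^{-1},\qquad C_j=D\psi_j' .$$
The definition of $\cA$ gives
$$B_j'=(v\cA)_j+(\zeta+\alpha j)v_j,\qquad
C_j'+\frac\kappa DC_j=(\cA\psi)_j+(\zeta+\alpha j)\psi_j-(\cR\psi)_j\circ\phi .$$
Both right sides, and $\kappa/D$, are Lipschitz in $L^1(I)$. On $I\setminus I_0$ the functions $D,\kappa,\phi^{-1}$ do not depend on $\theta$. Integrating by parts against a bump function supported there shows that a local average of $B_j$, and one of $C_j$, is Lipschitz. Therefore $B_j$ and $C_j$ are Lipschitz in the algebra $BV(I)$. Solving for $v_j'$ and $\psi_j'$, we see that $v_j$ and $\psi_j$ are too.

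Now take differences in the identity
\begin{equation}\label{eq:local}
Dw'-\kappa w+\sum_j\psi_j\,\Lambda_j\circ\phi^{-1}=\sum_j(\psi_jB_j+v_jC_j).
\end{equation}
By \eqref{eq:grad}, $\Lambda_j''$ is locally bounded, so $\Lambda_j\circ\phi^{-1}$ can be expanded to first order in $\phi^{-1}$. Put
$$e_n=(\delta_nD,\ \delta_n\kappa,\ \delta_n\phi^{-1}),\qquad
\mathbf s_F=(w',\,-w,\,w^+),\qquad w^+=\sum_j\psi_j\,\Lambda_j'\circ\phi^{-1}.$$
The sequence $e_n$ is supported in $I_0$ and bounded in $L^2$. The function $\mathbf s_F$ is continuous. By \eqref{eq:local} and the bounds above, it depends continuously on the parameter in the uniform norm. With $\mathbf s_F$ and $D$ evaluated at the limit $\theta$, we obtain
\begin{equation}\label{eq:elliptic}
D^{-1}\,\mathbf s_F\cdot e_n=-\delta_nw'+r_n+o(1)\quad\text{in }L^2(I),\qquad\sup_n\|r_n\|_{BV(I)}<\infty .
\end{equation}

\paragraph{Step 2: the vectors $\mathbf s_F(y)$ span $\R^3$ for each $y\in I_0$.}
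Suppose that $\mathbf c\cdot\mathbf s_F(y)=0$ for all $F$ as above, and fix $f$. For bounded $\Psi$, let $\bar\Psi(x,u)=\E[\Psi(X_\Delta,U_\Delta)\mid X_0=x,U_0=u]$. With $\omega$ the jump times in $(-\Delta,0]$, define
\begin{align*}
w_\Psi(y)&=\E\big[f(X_{-\Delta})\,k_\omega(X_{-\Delta},y)\,\bar\Psi(y,U_0)\big],\\
w^+_\Psi(y)&=\E\big[f(X_{-\Delta})\,k_\omega(X_{-\Delta},\phi^{-1}(y))\,(\zeta+\alpha U_0)\,\bar\Psi(y,U_0+m)\big].
\end{align*}
For $\Psi(x,u)=f_1(x)\,\E[f_2(X_{k\Delta})\mid X_0=x,U_0=u]$, these functions are $w$ and $w^+$. Indeed $Z_0$ is conditionally Poisson$(U_0)$, and the Poisson$(u)$ average of $\cR\psi$ equals $\zeta+\alpha u$ times the Poisson$(u+m)$ average of $\psi$.

By \eqref{eq:grad} and \eqref{eq:mom}, the functional $\Xi(\Psi)=\mathbf c\cdot(w_\Psi',-w_\Psi,w_\Psi^+)(y)$ is a finite signed measure whose total variation integrates $u$. It vanishes on the functions $\Psi$ just described. Approximate indicators of half-lines by $f_2$ and use \eqref{eq:limit}. We find that $\Xi$ vanishes on $g(x)e^{-(1-\rho^k)u}$ for all $k\ge1$ and $g\in C_c((-\infty,x_1))$. By uniqueness of Laplace transforms, $\Xi=0$ on $\{x<x_1\}$.

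Take $\Psi=g(x)\one_{u<\rho^2m}$ with $g\ge0$ nonzero. By \eqref{eq:silence},
$$\bar\Psi(x,u)=P_\Delta g(x)\,e^{-\zeta\Delta-(1-\rho)u}\,\one_{u<\rho m}.$$
Hence $w_\Psi^+=0$ and
$$w_\Psi(y)=P_\Delta g(y)\int f(x)\gamma(x)p_\Delta(x,y)\,dx,$$
where $\gamma>0$ by \eqref{eq:pos}. Varying $f$, and using reversibility and (D3), we get $\mathbf c_1=\mathbf c_2=0$. Finally $w^+(y)>0$ for nonzero nonnegative test functions, so $\mathbf c_3=0$.

\paragraph{Step 3: strong convergence.}
Convolve \eqref{eq:elliptic} with $\K_{h_n}$ and restrict to $I_0$. By \eqref{eq:contra}, the term $\delta_nw'$ contributes $o(1)$. By Helly's theorem, the term $r_n$ converges in $L^2$ to a $BV$ function. The left side changes only by $o(1)$, because $\mathbf s_F/D$ is uniformly continuous and
$$\|\K_{h_n}*e_n-e_n\|_2\le Ch_n^s/\epsilon_n\to0 .$$
By Step 2 and compactness of $I_0$, finitely many $\mathbf s_F$ span $\R^3$ at every point of $I_0$. Hence $e_n$ converges in $L^2$, to a limit $\dot e$ that is bounded and continuous outside a countable set. The same is then true of $\delta_na$, with limit $\dot a=-\phi'\cdot(\dot e_3\circ\phi)$. So $\delta_n\theta\to\dot\theta=(\dot D,\dot\kappa,\dot a,\dot\vartheta)$ in norm.

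\paragraph{Step 4: $\dot\vartheta=0$.}
Fix $t=k\Delta$, and let $H^0_y,G^0_y$ refer to the reference coefficients. We claim that $G_y\le CG_y^0$ on $\Theta$ for $y<x_1$. To see this, decompose the path at its successive returns to $x_1$ after visits to $x_1+1$. Below $x_1+1$ the coefficients are the reference ones, so each such cycle contributes at most $G^0_y$. The expected number of cycles before time $t$ is bounded, which proves the claim.

For $x$ in a compact set $B\subset(-\infty,x_1)$, put
$$r_y(x,\omega)=K_\omega(x,(-\infty,y])/H_y^0(x)-\one_{\omega=\emptyset}.$$
By Lemma \ref{lem:fall}, $[\one_{(-\infty,y]}]_\omega\le C(1+|\omega|)\varepsilon(y)H^0_y(x)$. By \eqref{eq:lip}, the Lipschitz constant of $\theta\mapsto r_y(x,\omega)$ is therefore at most $C\varepsilon(y)\Gamma(1+|\omega|)$. Comparing with the reference coefficients, $|r_y|$ obeys the same bound.

Call $f$ \emph{admissible} if it is a bounded continuous function of $(X_{-3\Delta},\dots,X_0)$ that vanishes unless $X_0$ belongs to such a set $B$. By \eqref{eq:mom} and tameness, the Lipschitz constant of
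$$\theta\mapsto\E_\theta\Big[f\int_{y-1}^y\frac{\one_{X_t\le z}}{H^0_z(X_0)}\,dz\Big]-\E_\theta\big[f\,e^{-(\zeta+\alpha Z_0)t}\big]$$
tends to $0$ as $y\to-\infty$. In view of \eqref{eq:weak}, $\delta_n\E[fe^{-(\zeta+\alpha Z_0)t}]\to0$.

Let $q_j(f)=\E[f;Z_0=j]$, and let $(\dot q_j)$ be a limit point of $(\delta_nq_j(f))$. We have shown that
$$\sum_{j\ge0}\rho^{kj}\big(\dot q_j-k\Delta(\dot\zeta+j\dot\alpha)\,q_j(f)\big)=0,\qquad k\ge1 .$$
Let $k\to\infty$, and note that $q_0(f),q_1(f)>0$ for nonzero $f\ge0$. We get successively $\dot\zeta=0$, $\dot q_0=0$, $\dot\alpha=0$, and then $\dot q_j=0$ for all $j$. Thus $\delta_nq_j(f)\to0$ for every admissible $f$.

For a nonzero $g\ge0$ in $C_c^\infty((-\infty,x_1))$, the equation $\pi\cA(g\one_{j=0})=0$ reads
$$q_0(Lg-\zeta g)+e^{-m}(\zeta q_0+\alpha q_1)(g\circ\phi)=0 .$$
Applying $\delta_n$ gives $\dot m=0$.

Replacing $\tilde\vartheta_n$ by $\vartheta_n$ moves $\tilde\theta_n$ by $o(\epsilon_n)$, so we may assume that they are equal. Then Lemma \ref{lem:tame}(3) applies. We have $q_j(f)=\E[fe^{-U_0}U_0^j/j!]$, and the functions $e^{-u}u^j$ span a dense subspace of $C_0([0,\infty))$. Consequently
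\begin{equation}\label{eq:weakU}
\delta_n\E[f\,\chi(U_0)]\to0\qquad\text{for admissible }f\text{ and }\chi\in C_0([0,\infty)).
\end{equation}
The same approximation shows that $\E_\theta[\chi(U_0);X_0\in\cdot\,]$ is continuous in $\theta$ for the total variation norm.

\paragraph{Step 5: $\dot D=\dot\kappa=0$.}
We pass to the limit in Duhamel's formula \eqref{eq:duhamel}. By interior Schauder estimates, the two heat kernel factors converge in $C^1(A)$ for each $r\in(0,\Delta)$. The inner integral is dominated by $Cr^{-3/4}(\Delta-r)^{-1/2}$. Hence, for bounded $g$, $\delta_nP_\Delta g$ converges boundedly to
$$\dot Pg(x)=\int_0^\Delta\!\!\int_A\big(-\dot D(z)\,\partial_zp_r(x,z)+\dot\kappa(z)\,p_r(x,z)\big)(P_{\Delta-r}g)'(z)\,dz\,dr .$$
The operator $\dot P$ has a kernel $\dot p$, with $\sup_x\int|\dot p(x,y)|dy<\infty$ and $\dot P1=0$. Put $p=p_\Delta$ and $q=\dot p/p$.

Take a continuous $\chi\ge0$ supported in $[0,\rho^3m)$, with $\chi(0)>0$. Weighted by $\chi(U_0)$, the law of $(X_{-3\Delta},\dots,X_0)$ is
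$$\gamma(dx)\,p(x,y)p(y,z)p(z,v)\,dy\,dz\,dv,$$
where $\gamma$ is equivalent to Lebesgue measure. The measures $\delta_n\gamma$ are bounded, so we may assume that they converge vaguely. The product rule and \eqref{eq:weakU} then show that, a.e.\ on $\{v<x_1\}$, the sum $q(x,y)+q(y,z)+q(z,v)$ depends on $x$ only. As in Step 2 of the proof of Theorem \ref{th:id}, it follows that
$$q(y,z)=c_0+\psi(z)-\psi(y)\quad\text{a.e.}$$
for some constant $c_0$ and some measurable $\psi$.

Let $(Y,Y')$ have the symmetric density $\mu(y)p(y,z)$. The variable $q(Y,Y')$ is integrable, and centred given $Y$. Symmetry gives first $c_0=0$, and then
$$\E\big[(\psi(Y')-\psi(Y))(\arctan\psi(Y')-\arctan\psi(Y))\big]=-2\,\E[q(Y,Y')\arctan\psi(Y)]=0 .$$
So $\psi$ is constant and $\dot P=0$.

Set $\mathcal E(f,g)=\int_A(-\dot D(\mu f)'+\dot\kappa\mu f)\,g'$. We have proved that
$$\int_0^\Delta\mathcal E(P_rf,P_{\Delta-r}g)\,dr=0$$
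for $f,g\in C_c(\R)$. This extends to $L^2(\mu)$, since $\|P_rf\|_{H^1(A)}\le Cr^{-1/2}\|f\|_{L^2(\mu)}$. For two eigenfunctions the integral is a positive multiple of $\mathcal E(f,g)$. By (D3), $\mathcal E$ vanishes on $C^1(A)\times C^1(A)$. Thus $\dot D=\dot\kappa=0$.

\paragraph{Step 6: $\dot a=0$.}
We may now assume that $\tilde\theta_n$ and $\theta_n$ differ only in their jump functions. By \eqref{eq:transfer} and \eqref{eq:weakU}, $\delta_n\E[\Psi(X_{-\Delta},X_0,U_0)]\to0$ for $\Psi\in C_c(\R^2\times[0,m))$. By Lemma \ref{lem:tame}(3), compact support in the first two variables can be replaced by boundedness, and $\Psi$ by a uniformly convergent sequence.

Take $\eta$ slightly larger than $\rho m$, $\chi(u)=(\eta-u)_+$, $g=\arctan$ and $f\in C_c(\R)$. Since $U_\Delta<\eta$ allows at most one jump in $(0,\Delta]$,
$$\E\big[f(X_0)(g(X_\Delta)-P_\Delta g(X_0))\chi(U_\Delta)\big]
=\E\Big[f(X_0)\int\ell(U_0,\tau)(P_\tau JP_{\Delta-\tau}g-P_\Delta g)(X_0)\,d\tau\Big].$$
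Here $\ell(u,\tau)$ is the density of a single jump at $\tau$ given $U_0=u$, multiplied by $\chi(\rho u+me^{-\alpha(\Delta-\tau)})$. It is continuous, nonnegative and positive at $(0,0)$. Its support shrinks to $(0,0)$ as $\eta\downarrow\rho m$.

Apply $\delta_n$. The left side tends to zero, and so does the contribution of the law of $(X_0,U_0)$ on the right. Only the variation of $J$ remains. Since $f$ is arbitrary, for a.e.\ $x$,
$$\int\E[\ell(U_0,\tau)\mid X_0=x]\;P_\tau\big(\dot a\cdot(P_{\Delta-\tau}g)'\circ\phi\big)(x)\,d\tau=0 .$$
The weight has positive mass by \eqref{eq:pos}. Normalize it and let $\eta\downarrow\rho m$ along a sequence. As $\dot a$ is bounded and a.e.\ continuous, we get $\dot a(x)\,(P_\Delta g)'(\phi(x))=0$ a.e. By (D1), $(P_\Delta g)'>0$. So $\dot a=0$, which contradicts $\|\dot\theta\|=1$. \qed

\subsubsection{Proof of Theorem \ref{th:upper}}

The statistic $\widehat T_l$ is an average of stationary Hilbert-valued variables with mean $T_l(\theta)$ and norm at most $Ch^{-3/2}$. Each of them depends on a bounded number of consecutive observations. By Lemma \ref{lem:tame}(1), their covariance at lag $k$ is at most $Ch^{-3}e^{-ck}$. Hence $\E_\theta\|\widehat T_l-T_l(\theta)\|^2\le C/(nh^3)$.

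By definition of $\widehat\theta$,
$$\sum_{l\le l_0}\|T_l(\widehat\theta)-T_l(\theta)\|^2\le4\sum_{l\le l_0}\|\widehat T_l-T_l(\theta)\|^2 .$$
Theorem \ref{th:stab} gives $\E_\theta\|\widehat\theta-\theta\|^2\le C(n^{-1}h^{-3}+h^{2s})$, which is the first claim. The second follows from the interpolation bound $\|\widehat D'-D'\|_2\le C(h^{-1}\|\widehat D-D\|_2+h^{s-1})$. \qed

\subsubsection{Proof of Theorem \ref{th:lower}}

\paragraph{Hypotheses.}
Fix $\vartheta$ and let $h=n^{-1/(2s+3)}$. Let $\varphi\ne0$ be the second derivative of a function in $C_c^\infty((0,1))$. Consider functions
$$\eta=\gamma h^s\sum_i\iota_i\,\varphi((\cdot-z_i)/h),\qquad\iota_i\in\{0,1\},$$
built from about $|A|/h$ bumps with disjoint supports in $A$. Set $\theta^\epsilon=(D^0+\epsilon\eta,\kappa^0,a^0+\epsilon\eta,\vartheta)$ for $\epsilon\in[0,1]$. These parameters belong to $\Theta$ when $\gamma$ is small.

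The Varshamov--Gilbert bound provides $e^{c/h}$ choices of $\eta$, including $0$, that are $c\gamma h^s$ apart in $L^2$ and whose derivatives are $c\gamma h^{s-1}$ apart. Fano's inequality \cite[Theorem 2.5]{Tsybakov} bounds the testing error away from zero as soon as their Kullback divergences from $\theta^0$ are below a small multiple of $1/h$.

We may start every hypothesis from $\pi_{\theta^0}$, since this changes probabilities by $O(h^s)$ by Lemma \ref{lem:tame}. We also reveal, for each sampling interval, the list $\mathcal Z=(j_0,\dots,j_N)$ of the values of $Z$ at the start of the interval and after each of its $N$ events. The event times are not revealed.

The law of these lists does not depend on $\eta$, and given them the observations form a Markov chain. By the chain rule, it suffices to bound the expected divergence of one step by $C\gamma^2h^{2s+2}+o(h^{2s+2})$, uniformly in the starting point $x$.

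\paragraph{Expansion of the likelihood ratio.}
Fix $x$ and $\omega$. Under $\theta^0$ the process $X$ is Gaussian. Let $\sG$ be the standardized value of $X_\Delta$, and let $W^\perp$ be the part of $W$ independent of $\sG$. For fixed $W^\perp$, the path of $X$ is affine in $\sG$, with bounded slope.

Put $\varrho=\gamma h^{s-2}$. Call a function $u(\epsilon,y)$ \emph{small} if $u(0,\cdot)=0$ and
$$|\partial_\epsilon^l\partial_y^ku|\le Ch^{1-k}\varrho^{\,l\vee1},\qquad k+l\le3 .$$
The change of variable $y\mapsto y+\int_{-\infty}^y((1+\epsilon\eta/D^0)^{-1/2}-1)$ and its inverse differ from the identity by small functions. It turns the equation under $\theta^\epsilon$ into
$$dY_t=(-d\cdot Y_t+u_1(\epsilon,Y_t))\,dt+\sqrt{2D^0}\,dW_t+(a^0+u_2(\epsilon,Y_{t-}))\,dN_t,$$
with $u_1,u_2$ small. Drive all these equations by the same $W$. With the standardization used for $\sG$, the endpoint under $\theta^\epsilon$ takes the form $\sG+e(\epsilon,\sG)$.

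For any $N$, we have $|e|\le C(1+N)$. Also $1+\partial_ye\ge C^{-N-1}$, since raising $\sG$ adds an increasing function to $W$. By convexity, the divergence is thus at most $C(1+N)^2$. As $N$ has all moments, the case $N>1/h$ contributes $o(h^{2s+2})$.

Suppose now that $N\le1/h$, so that $(1+C\varrho)^N\le C$. Differentiating the equation for $Y$ shows that $e$ is small, up to a factor $(1+N)^C$. It also gives $|e|+|\partial_ye|\le C(1+N)\varrho\le1/2$. Let $\ell_\epsilon$ be the density of $\sG+e(\epsilon,\sG)$ with respect to the standard normal law, given $(\omega,W^\perp)$. Let $\dot\ell$ be its derivative at $\epsilon=0$. The change of variables formula and Taylor's formula give
\begin{equation}\label{eq:taylor}
|\ell_1-1-\dot\ell|(\sG)\le C(1+N)^Ce^{C|\sG|}\varrho^2,
\end{equation}
and $\varrho^2\le\gamma h^{s+1}$ because $s\ge5$. The likelihood ratio of the observed step is $\E_{\theta^0}[\ell_1(\sG)\mid X_\Delta,\mathcal Z]$.

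\paragraph{The linear term.}
Differentiate $K_\omega$ by means of \eqref{eq:duhamel}. Under $\theta^0$,
$$\E[\dot\ell(\sG)\mid\sG,\omega]=-\int_0^\Delta\E[\eta(X_r)A_rA_r'\mid\sG,\omega]\,dr+\sum_{r\in\omega}\E[\eta(X_{r-})A'_r\mid\sG,\omega].$$
Here $A_r$ and $A'_r$ are the logarithmic derivatives, with respect to $X_r$, of the Gaussian transition densities on $[0,r]$ and on $[r,\Delta]$. They are centred linear functions of $(X_r,\sG)$, with variances at most $C/r$ and $C/(\Delta-r)$.

Given $\sG$, the variable $X_r$ is Gaussian with variance $v_r\asymp r(\Delta-r)$. The function $\eta$ has a second primitive bounded by $C\gamma h^{s+2}$. We bound each expectation either directly or after two Gaussian integrations by parts. This gives the bound $C\gamma h^s(1+\sG^2)\,\Omega(v_r)$, where
$$\Omega(v)=v^{-1/2}\min(1,h^2/v),\qquad\int_0^\infty\Omega(v)\,dv=4h .$$
With $\tau=\tau_0\wedge\tau_N$, we conclude that
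$$|\E[\dot\ell(\sG)\mid\sG,\omega]|\le C\gamma h^s(1+\sG^2)\big(h+N\,\Omega(c\tau)\big).$$

It remains to average over the hidden times. Put
$$\Upsilon=1+N+\max_ij_i+|X_\Delta-e^{-d\Delta}x| .$$
Then $|\sG|\le C\Upsilon$, and the moments of $\Upsilon$ are bounded uniformly in $x$. Given $(X_\Delta,\mathcal Z)$, the gaps have a density on the simplex proportional to $\exp(-\alpha\sum_ij_i\tau_i-\sG^2/2)$. Its logarithm is $C\Upsilon^2$-Lipschitz for the $\ell^1$ norm. For $N\ge1$, the marginal densities of $\tau_0$ and $\tau_N$ therefore have $C\Upsilon^2$-Lipschitz logarithms on $[0,\Delta/2]$, and so are bounded by $C\Upsilon^2$ there. Hence
$$|\E[\dot\ell(\sG)\mid X_\Delta,\mathcal Z]|\le C\gamma h^{s+1}\Upsilon^5 .$$
With \eqref{eq:taylor}, this bounds the expected $\chi^2$ divergence on $\{N\le1/h\}$ by $C\gamma^2h^{2s+2}$.

The total Kullback divergence is thus at most $(C\gamma^2+o(1))/h$. Choosing $\gamma$ small proves the theorem, since $\sigma^2=2D^0+2\eta$, $a=a^0+\eta$ and $b=\kappa^0+\eta'$. \qed

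\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:kernel}}

Let $0<r\le t$. Given the Brownian bridge on $[0,r]$, the variable $\xi_{0,r}(x)$ is an increasing function of $W_r$ with slope at least $c$. Together with (D1), this gives
\begin{equation}\label{eq:heat}
p_r(x,y)\le Cr^{-1/2},\qquad\int p_r(x,y)\,dx\le C .
\end{equation}

We use two classical estimates for solutions of $\partial_ru=Lu$, see \cite{Lieberman}. For $y\in I'$, let $\mathcal C=[r/2,r]\times[y-\sqrt{r/t},\,y+\sqrt{r/t}]$. The interior gradient estimate is $|\partial_yu(r,y)|\le Cr^{-1/2}\sup_{\mathcal C}|u|$. If $u\ge0$, Harnack's inequality is $\sup_{\mathcal C}u\le Cu(2r,y)$. Applied to $P_rg$ and to $p_r(x,\cdot)/\mu$, they give, for $y\in I'$,
\begin{equation}\label{eq:heatgrad}
|(P_rg)'(y)|\le Cr^{-1/2}[g]_r,\qquad|\partial_yp_r(x,y)|\le Cr^{-1/2}p_{2r}(x,y).
\end{equation}
Here $[g]_r$ is the supremum of $|P_{r'}g|$ on $I'+[-1,1]$ over $0<r'\le r$.

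The first bound in \eqref{eq:grad} follows by using the first gap. For the second, note that the density just before the last jump is at most $C\tau_{|\omega|-1}^{-1/2}$. Since $\phi'\ge1/R$, the same is true just after it. Then apply \eqref{eq:heat} and \eqref{eq:heatgrad} to the last gap.

Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
(\tilde P_\tau-P_\tau)g(x)=\int_0^\tau\!\!\int_A\big(-(\tilde D-D)\,\partial_z\tilde p_r(x,z)+(\tilde\kappa-\kappa)\,\tilde p_r(x,z)\big)(P_{\tau-r}g)'(z)\,dz\,dr .
\end{equation}
By \eqref{eq:heat} and \eqref{eq:heatgrad}, $\|\tilde p_r(x,\cdot)\|_2\le Cr^{-1/4}$ and $\|\partial_z\tilde p_r(x,\cdot)\|_{L^2(A)}\le Cr^{-3/4}$. With $\epsilon=\|\tilde\theta-\theta\|$, the Cauchy--Schwarz inequality yields
$$|(\tilde P_\tau-P_\tau)g|\le C\epsilon\,\tau^{-1/4}[g]_\tau,\qquad
|\tilde P_\tau(\tilde J-J)P_{\tau'}g|\le C\epsilon\,\tau^{-1/4}\tau'^{-1/2}[g]_{\tau'} .$$
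Replacing the factors of $K_\omega$ one at a time gives \eqref{eq:lip}.

The chain $(Z,N)$ has rates linear in $Z$ and jumps with all moments. By the compensation formula, the factorial moment densities of $\omega$ of order at most three, weighted by $\mathcal N^p$, are bounded by $C(1+j)^{p+3}$. Bound the sum defining $\Gamma$ by the sum over all increasing triples of $\omega\cup\{0,t\}$. This gives the first part of \eqref{eq:mom}.

For the second part, the score in $\vartheta$ of the path of $Z$ is bounded by a constant times the sum of $|\omega|$, $\int_0^tZ_r\,dr$ and the number of children conceived. Each of these is at most $C\mathcal N$, since $Z$ decreases by at most one at each event. \qed

\subsection{Proof of Lemma \ref{lem:tame}}

\textit{Point 1.}
Let $V_*=\sqrt{1+x^2}+Kj$. The drift of $Z$ is $\zeta m-\alpha(1-m)j$, and $a$ is bounded. So for $K$ large and every $p\ge1$, we have $\cA V_*^p\le-c_pV_*^p+C_p$.

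Couple two copies of $(X,Z)$ as follows. Their events are independent until the $Z$ components meet, and identical afterwards. Their Brownian motions are independent until the two pairs meet, at a time $T$, and identical afterwards.

From a level set of $V_*$, the following has probability bounded below: all pending children are born childless before time $1$, no immigrant arrives before time $2$, and the two diffusions cross during $[1,2]$. The usual drift and minorization argument \cite{HM} gives
\begin{equation}\label{eq:coupling}
\E\big[(V_t^p+V_t'^{\,p})\,\one_{T>t}\big]\le Ce^{-ct}(V_0^p+V_0'^{\,p}),
\end{equation}
where $V_t,V'_t$ are the values of $V$ along the two copies. Hence $|Q_t\psi-\pi\psi|\le Ce^{-ct}V^p$ whenever $|\psi|\le V^p$. This proves point 1.

\textit{Point 2.}
If $|g(x)|\le(1+|x|+Z_t)^p$, then $[g]_\omega\le C\mathcal N^p$. So $Q_t$ is tame, by \eqref{eq:lip} and \eqref{eq:mom}. Tameness of $\pi$ follows from
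$$\tilde\pi-\pi=\sum_{k\ge0}\tilde\pi(\tilde Q_1-Q_1)(Q_k-\pi).$$

Write $\mathcal C=[\cA,f]$, that is,
$$\mathcal Cu=(Df'u)'+Df'u'+\kappa f'u+(f\circ\phi-f)\,(\cR u)\circ\phi .$$
The operator $\mathcal CQ_{t'}$ preserves polynomial bounds, by the first part of \eqref{eq:grad}. So does $Q_t\mathcal C$, by the second part and an integration by parts.

The same two bounds control $Q_t(\tilde{\mathcal C}-\mathcal C)\tilde Q_{t'}$. After integrating the first term of $\mathcal C$ by parts, only $|\tilde\vartheta-\vartheta|$ and the $L^1$ norms of $\tilde D-D$, $\tilde\kappa-\kappa$ and $\tilde a-a$ appear. We conclude with
$$\tilde Q_t\tilde{\mathcal C}\tilde Q_{t'}-Q_t\mathcal CQ_{t'}=(\tilde Q_t-Q_t)\tilde{\mathcal C}\tilde Q_{t'}+Q_t(\tilde{\mathcal C}-\mathcal C)\tilde Q_{t'}+Q_t\mathcal C(\tilde Q_{t'}-Q_{t'}).$$

\textit{Point 3.}
Add $U$ as a third coordinate, keeping the notation $Q_t$ and $\pi$. Two copies started from the same $(j,u)$ share all their events. So \eqref{eq:coupling} gives
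$$|Q_k\Psi(x,j,u)-Q_k\Psi(0,j,u)|\le Ce^{-ck}V^p\qquad\text{when }|\Psi|\le V^p .$$
If $\tilde\vartheta=\vartheta$, both $\tilde Q_1-Q_1$ and $\tilde\pi-\pi$ annihilate functions of $(j,u)$ alone. Therefore
$$(\tilde\pi-\pi)\Psi=\sum_{k\ge0}\tilde\pi(\tilde Q_1-Q_1)Q_k\Psi,$$
and by \eqref{eq:lip} and \eqref{eq:mom} the $k$-th term is at most $Ce^{-ck}\|\tilde\theta-\theta\|$. This controls the law at time $-3\Delta$. Three further applications of \eqref{eq:lip} control the joint law. \qed

\end{document}
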